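\documentclass{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{font=\normalfont}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

\title{Optimal polyhedral hierarchies for polynomial optimization.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
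We determine the optimal size exponent of polyhedral hierarchies for polynomial optimization when the feasible set and the degree are fixed. Let $S$ be a compact semialgebraic set of dimension $d\geq 1$ and let $k\geq 2$. The least number of linear inequalities, with auxiliary variables allowed, which describe an inner $\eps$-approximation of the cone of polynomials of degree at most $k$ nonnegative on $S$ is $\eps^{-\theta_d+o(1)}$, where $\theta_d=\max\{(d-1)/4,(d-3)/2\}$. The same holds for the dual sets of moments, and for forms of positive even degree on the $d$-dimensional sphere, where harmonic hierarchies use $O(\eps^{-d/2})$ inequalities. Moreover an optimal hierarchy can be chosen so that, for every objective function outside a proper algebraic set, the error decays exponentially in the number of inequalities. The results are asymptotic, with constants depending on $S$ and $k$ and, in the last statement, on the objective function.
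\end{abstract}

\maketitle

\section{Introduction}

Lower bounds for the minimum of a polynomial on a compact set $S\subseteq \RR^n$ are usually found by replacing the cone of nonnegative polynomials with a smaller and more tractable cone. If the smaller cone is polyhedral then the bound is the value of a linear program. Cristancho and Velasco~\cite{CV} built such cones for forms of fixed degree on the unit sphere of $\RR^n$ out of cubature rules and averaging operators. Their {\it harmonic hierarchies} reach accuracy $\eps$ with $O(\eps^{-(n-1)/2})$ inequalities, and they ask for extensions to sets such as the cube, the ball and the simplex.

This leaves open how good a polyhedral hierarchy can be. A linear program may use auxiliary variables, and Ben-Tal and Nemirovski~\cite{BN} showed that for the Euclidean ball they reduce a power of $1/\eps$ to a logarithm. In this article we answer the question, up to a factor $\eps^{o(1)}$, for every degree $k\geq 2$ and every compact semialgebraic set. We also show that a single hierarchy can be optimal in the worst case and converge exponentially fast on generic instances.

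The statements involve two notions, the {\it size} and the {\it accuracy} of a cone. Throughout, $S\subseteq\RR^n$ is a compact semialgebraic set of dimension $d\geq 1$ and $V$ is a finite-dimensional space of polynomial functions on $S$ which contains the constants. The main examples are the polynomials of degree at most $k$ and, on the sphere, the space $R_{2k}$ of forms of degree $2k$. Let $\|f\|:=\max_S|f|$, let $\alpha^*(f):=\min_S f$ and let $P\subseteq V$ be the cone of nonnegative functions.

The {\it size} of a polyhedral cone is the least number of inequalities in the description of a polyhedral cone which maps linearly onto it. Equations are not counted, and the size of a polytope is defined likewise. A cone $A\subseteq P$ has {\it accuracy} $\eps$ if $f+\eps\|f\|\in A$ for all $f\in P$. In that case the number
\[\alpha_A(f):=\sup\{\lambda\in\RR: f-\lambda\in A\}\]
satisfies $0\leq \alpha^*(f)-\alpha_A(f)\leq \eps\,(\max_Sf-\min_Sf)$ for every $f\in V$. Let $N_V(\eps)$ be the least size of a polyhedral cone $A\subseteq P$ of accuracy $\eps$, and set
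\[\theta_d:=\max\left\{\frac{d-1}{4},\frac{d-3}{2}\right\}.\]

Our main result says that the exponent of $N_V(\eps)$ depends only on the dimension of $S$. Neither the degree nor the singularities of $S$ affect it.

\begin{theorem}\label{Thm: main} The following statements hold for all sufficiently small $\eps>0$, with positive constants $C_\eta$ and $c$ which depend on $S$ and $V$:
\begin{enumerate}
\item For every $\eta>0$ we have $N_V(\eps)\leq C_\eta\,\eps^{-\theta_d-\eta}$.
\item If $V$ contains all polynomials of degree at most two, or if $S$ is the unit sphere in $\RR^{d+1}$ and $V=R_{2k}$ with $k\geq 1$, then
\[N_V(\eps)\geq c\,\eps^{-\theta_d}\log(1/\eps)^{-2d}.\]
\end{enumerate}
\end{theorem}

For forms on the sphere of $\RR^n$ the exponents of $1/\eps$ compare as follows.
\[
\begin{array}{l|cccccc}
n & 2&3&4&5&6& n\geq 6\\ \hline
\text{harmonic hierarchies} & 1/2&1&3/2&2&5/2&(n-1)/2\\
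\text{optimal hierarchies} & 0&1/4&1/2&3/4&1&(n-4)/2
\end{array}
\]
For instance, $N$ inequalities give a worst-case error of $N^{-4+o(1)}$ for ternary forms, instead of $O(N^{-1})$. For quartics in five or six variables the number of inequalities is even smaller, by a factor $\eps^{1/4-o(1)}$, than the order of the matrices which the sum-of-squares hierarchy needs for the same worst-case accuracy (see Remark~\ref{Rem: SOS}).

The polynomials which force the lower bound are minimized along a hypersurface. Our second result shows that typical polynomials are far easier.

\begin{theorem}\label{Thm: hierarchy} There are polyhedral cones $A_N\subseteq P$ of size at most $N$, for $N\in\mathbb{N}$, and a dense open semialgebraic set $U\subseteq V$ with the following properties:
\begin{enumerate}
\item If $\kappa>0$ and $\kappa\theta_d<1$ then, for all sufficiently large $N$ and all $f\in V$,
\[\alpha^*(f)-\alpha_{A_N}(f)\leq N^{-\kappa}\left(\max_Sf-\min_Sf\right).\]
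\item For every $f\in U$ there is $c_f>0$ such that, for all sufficiently large $N$,
\[\alpha^*(f)-\alpha_{A_N}(f)\leq \exp(-c_fN).\]
\end{enumerate}
\end{theorem}

The cones $A_N$ do not depend on $f$, and the decay in $(2)$ is exponential in the total number of inequalities, whatever the dimension of $S$.

By duality we obtain optimal hierarchies for moments. Let $\mathcal{M}\subseteq V^*$ be the set of functionals given by integration against a probability measure on $S$.

\begin{corollary}\label{cor: moments} Let $N_V^*(\eps)$ be the least size of a polytope in $\{L\in V^*: L(1)=1\}$ which contains $\mathcal{M}$ and lies within distance $\eps$ of $\mathcal{M}$ in the dual norm. Both parts of Theorem~\ref{Thm: main} hold, under the same hypotheses, with $N_V^*$ in place of $N_V$.
\end{corollary}

These are asymptotic statements about linear programs with real coefficients, for fixed $S$ and $V$. Our constants are very large, and we make no claim about bit complexity or practical performance.

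In Section~\ref{Sec: rank} we introduce {\it replication operators}, which allow one set of auxiliary variables to certify nonnegativity on many small cells. In Section~\ref{Sec: squares} we apply them to squares vanishing on a smooth hypersurface, by means of an explicit colouring of the cells. In Section~\ref{Sec: hierarchies} we reach arbitrary nonnegative polynomials by induction on the dimension and on the order of vanishing, and we prove Theorem~\ref{Thm: hierarchy}. The lower bound is proved in Section~\ref{Sec: optimality}.

\subsection{Relationship with previous work.}
The rate in~\cite{CV} comes from the kernels of Fang and Fawzi~\cite{FF}. Bienstock and Mu\~noz~\cite{BM} give linear programs of size polynomial in $1/\eps$ for polynomial problems of bounded treewidth. Lower bounds for polyhedral approximations have mostly been studied for a growing number of variables, see~\cite{BFPS,Fawzi} for semidefinite constraints and~\cite{Ergur,Ghosh} for forms of higher degree. We know of no published result which determines the dependence on $\eps$, with auxiliary variables allowed, for nonnegative forms in a fixed number $n\geq 3$ of variables. Optimal degree bounds for sums of squares were recently obtained in~\cite{TB}.

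Theorem~\ref{Thm: hierarchy}(2) is a polyhedral counterpart of Nie's theorem~\cite{Nie} on generic finite convergence of Lasserre's hierarchy. Its proof combines the folding argument of~\cite{BN} with generic optimality conditions of the kind proved by Bolte, Daniilidis and Lewis~\cite{BDL}.

We use several other ideas from the literature. The link between size and nonnegative rank is due to Yannakakis~\cite{Y}. Sharing variables between well separated pieces of a convex set is an idea of Shitov~\cite{Shitov}, developed by Kwan, Sauermann and Zhao~\cite{KSZ}. Our colouring uses convexity in the digits in the manner of Behrend~\cite{Behrend}, and its self-affine iteration resembles the point-line configurations of Logunov and Zakharov~\cite{LZ}. Splitting off a square to lower the dimension goes back to Fefferman and Phong~\cite{FP}. The lower bound is a high-low argument for incidences (compare~\cite{CPZ}), in which the two sides average over complementary ranges as in Razborov's analysis of disjointness~\cite{Razborov}.

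\section{Nonnegative rank and replication operators}\label{Sec: rank}

Let $\calF$ be a family of nonnegative functions on a set $\Omega$. Its {\it nonnegative rank} $\rk(\calF)$ is the least $N$ for which there are nonnegative functions $b_1,\dots,b_N$ on $\Omega$ such that every member of $\calF$ is a nonnegative linear combination of them. If $\calF\subseteq P$ then
\begin{equation}\label{eq: cone}
A:=\left\{\textstyle\sum_i w_ib_i:\ w_1,\dots,w_N\geq 0\text{ and }\sum_i w_ib_i\in V\right\}
\end{equation}
is a polyhedral cone of size at most $N$ with $\calF\subseteq A\subseteq P$. So our upper bounds will be bounds on nonnegative ranks.

Write $\calF+\eps:=\{f+\eps: f\in\calF\}$. The {\it exponent} of $\calF$ on $\Omega$ is the infimum of the $\theta\geq 0$ such that $\rk(\calF+\eps)=O(\eps^{-\theta})$ as $\eps\to 0$. A family of polynomials is {\it bounded} if its degrees and coefficients are bounded.

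The following rules are immediate and will be used without comment. Nonnegative rank is subadditive under unions and sums of families, is submultiplicative under products, and does not increase under composition with a fixed map. If $\Omega$ is covered by finitely many sets then the rank is at most the sum of the ranks of the restrictions. Multiplying the members of $\calF$ by bounded nonnegative scalars does not increase the exponent.

\begin{lemma}\label{lem: positive} Suppose that $\calF$ spans a space of dimension at most $D$ and that its members take values in $[c,Bc]$ for some $c>0$. Then $\rk(\calF)$ is bounded in terms of $D$ and $B$ only.
\end{lemma}
\begin{proof} Assume $c=1$. The span has an Auerbach basis $(v_i)$ for the supremum norm, so that $\|v_i\|_\infty=1$ and all coordinates of a function are bounded by its norm. Cover $\calF$ by balls of radius $1/(2D)$ centered in $\calF$, whose number is bounded in terms of $D$ and $B$. If $f=f_0+\sum c_iv_i$ lies in the ball with center $f_0$ then
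\[f=\left(f_0-\tfrac12\right)+\sum_i|c_i|\,\bigl(1+{\rm sign}(c_i)v_i\bigr)+\Bigl(\tfrac12-\sum_i|c_i|\Bigr).\]
Hence $2D+2$ nonnegative functions suffice for each ball.
\end{proof}

The next Lemma is a form of the folding argument of~\cite{BN}.

\begin{lemma}\label{lem: fold} Let $I$ be a bounded interval. For $0<\eps\leq 1$ the family of functions $y\mapsto (y-b)^2+\eps$ with $b\in I$ has nonnegative rank $O(\log(2/\eps))$ on $I$.
\end{lemma}
\begin{proof} We may take $I=[-1,1]$. With subscripts denoting positive and negative parts,
\[(y-b)^2+\eps=\tfrac14\left[\bigl((2|y|-1)-(2|b|-1)\bigr)^2+4\eps\right]+4b_-y_++4b_+y_-.\]
So the rank for $\eps$ exceeds the rank for $4\eps$ by at most two. For $1\leq\eps\leq4$ the rank is bounded by Lemma~\ref{lem: positive}.
\end{proof}

Folding uses the same certificate on both halves of an interval. We now allow many more pieces.

\begin{definition} Let $\Omega\subseteq\RR^d$ be bounded. A {\it cell} is a set $\Pi\subseteq\Omega$ together with an affine map $T$ such that $T(\Pi)\subseteq\Omega$. The {\it replication operator} of a finite collection of cells acts on functions on $\Omega$ by
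\[\Gamma h:=\sum_{(\Pi,T)}\mathbf{1}_{\Pi}\cdot (h\circ T).\]
\end{definition}

Replication operators are linear and preserve nonnegativity, so they do not increase nonnegative rank, however many cells they involve. We will choose $h$ so that a multiple of $\Gamma h$ agrees with a given polynomial $f$ on one cell. The copies on the other cells are unwanted, but they are harmless if $f$ dominates them.

\begin{lemma}\label{lem: recursion} Let $\calF$ be a bounded family of polynomials nonnegative on $\Omega$, let $\Gamma_1,\dots,\Gamma_G$ be replication operators, and let $0<\omega<1$ and $c>0$. Suppose that to each $f\in\calF$ we can assign sums with a bounded number of terms
\[F=\omega\sum_j\Gamma_{\gamma_j}h_j\quad(h_j\in\calF),\qquad \chi=\sum_j\Gamma_{\gamma_j}1,\]
and a partition $\Omega=\Omega_0\cup\Omega_1\cup\Omega_2$ from a fixed finite list, in such a way that:
\begin{enumerate}
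\item $F=f$ and $\chi=1$ on $\Omega_0$.
\item $f-F\geq c$ on $\Omega_1$.
\item $\chi=0$ on $\Omega_2$, and the family of all the functions $f\mathbf{1}_{\Omega_2}$ has exponent at most $\theta$.
\end{enumerate}
Then the exponent of $\calF$ is at most $\max\{\theta,\ \log G/\log(1/\omega)\}$.
\end{lemma}
\begin{proof} Let $\theta'$ exceed this maximum. We have
\[f+\eps=\omega\sum_j\Gamma_{\gamma_j}(h_j+\eps/\omega)+\mathbf{1}_{\Omega_1}\bigl(f-F+\eps(1-\chi)\bigr)+\mathbf{1}_{\Omega_2}(f+\eps).\]
For $\eps$ below some $\eps_0>0$ the middle term takes values in a fixed interval $[c/2,C]$ on $\Omega_1$. It lies in a fixed finite-dimensional space of piecewise polynomials, so these terms have bounded rank by Lemma~\ref{lem: positive}. Therefore
\[\rk(\calF+\eps)\leq G\,\rk(\calF+\eps/\omega)+O(\eps^{-\theta'})\qquad(\eps\leq\eps_0).\]
The rank is bounded for $\eps\geq\eps_0$, again by Lemma~\ref{lem: positive}. Since $G\omega^{\theta'}<1$, iteration gives $\rk(\calF+\eps)=O(\eps^{-\theta'})$.
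\end{proof}

\section{Squares vanishing on a hypersurface}\label{Sec: squares}

Put $e:=d-1$ and write the points of $\RR^d$ as pairs $(x,y)\in\RR^e\times\RR$. In this section we prove the following special case of the upper bound.

\begin{theorem}\label{Thm: squares} If $g$ ranges over a bounded family of polynomials on $\RR^e$ then the family of functions $(y-g(x))^2$ has exponent at most $\theta_d$ on every bounded subset of $\RR^d$.
\end{theorem}

The main case is $1\leq e\leq 4$, where $\theta_d=e/4$. We will cover the graph of $g$ by $\lambda^{-e}$ slabs of width $\lambda$ and thickness about $\lambda^2$, on which the square is $O(\lambda^4)$. There are about $\lambda^{-2e-2}$ possible slabs, and the task is to distribute them among roughly $\lambda^{-e}$ replication operators.

\subsection{An explicit colouring of slabs}

Assume $1\leq e\leq 4$ and let $1/\lambda$ be an integer. A {\it slab} is a triple $(x,a,y)$ with
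\[x\in\lambda\ZZ^e\cap[0,1)^e,\qquad a\in\lambda\ZZ^e\cap[-1,1]^e,\qquad y\in\lambda^2\ZZ\cap[-7,7].\]
It stands for a small piece of the hyperplane of slope $a$ through $(x,y)$.

\begin{construction}\label{Const: colouring} Fix integers $r\geq 3$ and $H\geq 2$, and let $L:=r^3+r^2$ and $\lambda:=H^{-L}$. Expand
\[x=\sum_{i=1}^Lx_iH^{-i},\qquad a=\sum_{j=0}^La_jH^{-j}\]
with $a_0\in\{-1,0,1\}^e$ and all other digits in $\{0,\dots,H-1\}^e$. A position $i$ is {\it active} if
\[i=rt+\nu\quad\text{for integers $t,\nu$ with $t$ odd, $|\nu|\leq r-2$ and } r+1\leq t+\nu\leq r^2.\]
Such an expression is unique. The {\it level} of $i$ is $\ell(i):=t+\nu$ and its {\it partner} is
\[i^*:=2r\ell(i)-i=r(t+2\nu)-\nu.\]
The map $i\mapsto i^*$ is an involution of the active positions which preserves levels. Inactive positions are given level $0$. Define
\[\Psi(x,a):=\sum_{\ell(j)\leq\ell(i)}\langle a_j,x_i\rangle H^{-i-j}-\frac12\sum_{i\text{ active}}\|x_i\|_2^2\,H^{-2r\ell(i)}.\]
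The {\it colour} of the slab $(x,a,y)$ consists of the following data:
\begin{enumerate}
\item the digits of $x$ and of $a$ in all inactive positions;
\item for each active $i$, the vector $a_{i^*}-x_i$ and the residue of $x_i$ modulo $10L$;
\item the residue of $y/\lambda^2$ modulo $40$;
\item for $r+1\leq s\leq r^2$, the residue of $\lfloor H^{2rs}(y-\Psi(x,a))\rfloor$ modulo $H^4$.
\end{enumerate}
\end{construction}

Each level $s$ with $r+1\leq s\leq r^2$ contains $r-2$ or $r-1$ active positions. They satisfy
\begin{equation}\label{eq: position}
|i-rs|=(r-1)|\nu|\leq r^2-2,
\end{equation}
and in particular they lie between $1$ and $L$. The next Theorem says that the hyperplane of a slab stays away from the other slabs of its colour.

\begin{theorem}\label{Thm: colouring} Let $\eta,\tau>0$. If $r$ and then $H$ are chosen large enough, Construction~\ref{Const: colouring} uses at most $\lambda^{-e-\eta}$ colours, and there are numbers $\varrho(x,x')\in(0,\infty]$, for $x\neq x'$, such that:
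\begin{enumerate}
\item $\sum_{x\neq x'}\lambda^4/\varrho(x,x')^4\leq\tau$ for every $x'$.
\item If $(x,a,y)$ and $(x,a',y')$ have the same colour then $a=a'$ and $y-y'\in 40\lambda^2\ZZ$.
\item If $(x,a,y)$ and $(x',a',y')$ have the same colour and $x\neq x'$ then $\varrho=\varrho(x,x')$ is finite and
\[|y'-y-\langle a,x'-x\rangle|\geq\varrho^2,\qquad \lambda\max\{\|x'-x\|_\infty,\|a'-a\|_\infty\}\leq\tau\varrho^2.\]
\end{enumerate}
\end{theorem}

\begin{proof} At most $L-(r^2-r)(r-2)\leq 4r^2$ of the positions $1,\dots,L$ are inactive. Since $e\leq4$ the number of colours is at most
\[C_r\,H^{32r^2}H^{eL}H^{4r^2}=C_r\,\lambda^{-e-36/(r+1)},\]
which gives the first claim. Part $(2)$ is clear from the definition of the colour.

If $x$ and $x'$ differ in an inactive digit put $\varrho(x,x'):=\infty$. Otherwise put $\varrho(x,x'):=H^{-rs}$, where $s$ is the lowest level at which their digits differ. For given $x'$ and $s$ there are at most $H^{4r(r^2-s+1)}$ such points $x$, and each contributes $H^{4rs-4L}$ to the sum in $(1)$. So the sum is at most $r^2H^{4r-4r^2}$, which is less than $\tau$ for large $H$.

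Now take two slabs as in $(3)$, with $s$ as above. Write $\Delta_i:=x_i'-x_i$. Equality of colours gives $a'_{i^*}-a_{i^*}=\Delta_i$ for active $i$, so the digits of $a$ and $a'$ also agree at all levels below $s$. By~\eqref{eq: position} both $\|x'-x\|_\infty$ and $\|a'-a\|_\infty$ are at most $H^{r^2-1-rs}$. As $s\leq r^2$, their products with $\lambda$ are at most $\varrho^2/H$. This proves the second inequality in $(3)$.

For the first, let $D:=\Psi(x',a')-\Psi(x,a)-\langle a,x'-x\rangle$. Expanding in digits,
\begin{align*}
D={}&\sum_{\ell(j)\leq\ell(i)}\langle a'_j-a_j,x'_i\rangle H^{-i-j}-\sum_{\ell(j)>\ell(i)}\langle a_j,\Delta_i\rangle H^{-i-j}\\
&-\frac12\sum_{i\text{ active}}\langle\Delta_i,x_i'+x_i\rangle H^{-2r\ell(i)}.
\end{align*}
In the first two sums the difference of digits is always taken at the lower of the two levels. Hence only active positions of level at least $s$ occur in nonzero terms.

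For two such positions $i=rt+\nu$ and $j=rt'+\nu'$ put $q:=i+j-2rs$. Since $t+t'$ is even and $|\nu+\nu'|\leq 2r-4$, the inequality $|q|\leq3$ forces $t+t'=2s$. Thus
\[|q|\leq 3\quad\Longrightarrow\quad q=(\ell(i)-s)+(\ell(j)-s)\geq 0.\]
Let $m:=\max_{\ell(i)=s}\|\Delta_i\|_\infty$, so that $10L\leq m<H$. We sort the terms of $H^{2rs}D$ according to $q$.
\begin{itemize}
\item Terms with $q<0$ have $q\leq-4$ and are integer multiples of $H^4$.
\item Terms with $q=0$ are exactly those with $\ell(i)=s$ and $j=i^*$. Together with the level $s$ part of the third sum they give $\frac12\sum_{\ell(i)=s}\|\Delta_i\|_2^2$, which lies between $m^2/2$ and $2rH^2$.
\item Terms with $q=1$ involve the levels $s$ and $s+1$, so the difference of digits has level $s$. There are at most $L$ of them, each of absolute value at most $4m$.
\item There are at most $L^2$ terms with $q\geq2$, each of absolute value at most $4$. The rest of the third sum has absolute value at most $L$.
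\end{itemize}
So $H^{2rs}D$ is congruent modulo $H^4$ to a real number $v$ with
\[2\leq \tfrac12m^2-4Lm-5L^2\leq v\leq 2rH^2+4LH+5L^2\leq H^4-2,\]
the last step holding for large $H$. By item $(4)$ of the colour, the number $H^{2rs}\bigl(y'-y-\langle a,x'-x\rangle-D\bigr)$ is within distance $1$ of a multiple of $H^4$. It follows that $H^{2rs}|y'-y-\langle a,x'-x\rangle|\geq1$, as claimed.
\end{proof}

\subsection{From colours to replication operators}

\begin{proof}[Proof of Theorem~\ref{Thm: squares}] The case $e=0$ is Lemma~\ref{lem: fold}.

{\it The case $1\leq e\leq4$.} Fix $\eta>0$ and apply Theorem~\ref{Thm: colouring} with $\tau=10^{-4}$ and $\lambda\leq1/8$. Let $k$ bound the degrees. Call a polynomial $g$ of degree at most $k$ {\it flat} if $|g(0)|\leq1$, $\|\nabla g(0)\|_\infty\leq1$ and all its partial derivatives of order at least two are bounded by $\lambda^2$ on $[0,1]^e$. Then $|g|\leq6$ on $[0,1]^e$. Let $\Omega:=[0,1)^e\times[-7,7]$ and let $\calF$ consist of the functions $(y-g(x))^2$ with $g$ flat. They are at most $169$ on $\Omega$. We claim that $\calF$ has exponent at most $(e+\eta)/4$.

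To a slab $(x,a,y)$ attach the cell
\[\Pi:=\Omega\cap\left\{\bigl(x+\lambda\xi,\ y+\lambda\langle a,\xi\rangle+\lambda^2\zeta\bigr):(\xi,\zeta)\in\Omega\right\},\]
with $T$ sending each point to its coordinates $(\xi,\zeta)$. Let $\Gamma_\gamma$ be the replication operator of the cells of colour $\gamma$. These cells are disjoint by Theorem~\ref{Thm: colouring}(2).

Let $f\in\calF$ come from the flat polynomial $g$. Choose $a\in\lambda\ZZ^e$ nearest to $\nabla g(0)$, so that $\|\nabla g-a\|_\infty\leq\lambda$ on $[0,1]^e$. For each grid point $x$ choose $y_x\in\lambda^2\ZZ$ nearest to $g(x)$, and let $\Pi_x$ and $\gamma_x$ be the cell and the colour of $(x,a,y_x)$. The polynomial
\[g_x(\xi):=\lambda^{-2}\bigl(g(x+\lambda\xi)-y_x-\lambda\langle a,\xi\rangle\bigr)\]
is again flat. So $h_x:=(\zeta-g_x(\xi))^2$ lies in $\calF$, and $f=\lambda^4h_x\circ T$ on $\Pi_x$. Put
\[F:=\lambda^4\sum_x\Gamma_{\gamma_x}h_x,\qquad\Omega_0:=\bigcup_x\Pi_x,\qquad\Omega_1:=\Omega\setminus\Omega_0,\qquad \Omega_2:=\emptyset.\]
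Since $|g_x|\leq6$ we have $f\geq\lambda^4$ on $\Omega_1$.

Fix $z\in\Omega$, lying over the cube $x'+[0,\lambda)^e$. For each $x$ at most one cell of colour $\gamma_x$ contains $z$, and it contributes at most $169\lambda^4$ to $F(z)$. Suppose that such a cell exists and is not $\Pi_x$. Let $(x',a',y')$ be its slab and let $(\xi,\zeta)$ be the coordinates of $z$ in it.

If $x=x'$ then $a'=a$ and $|y'-y_x|\geq40\lambda^2$, so $f(z)\geq27^2\lambda^4\geq4\cdot169\lambda^4$. If $x\neq x'$ then the signed height of $z$ above the graph of $g$ is
\[y'+\lambda\langle a',\xi\rangle+\lambda^2\zeta-g(x'+\lambda\xi).\]
It differs from $y'-y_x-\langle a,x'-x\rangle$ by at most
\[4\lambda\|a'-a\|_\infty+4\lambda\|x'-x\|_\infty+12\lambda^2\leq20\tau\varrho(x,x')^2,\]
where we used Theorem~\ref{Thm: colouring}(3) and $\lambda\leq\|x'-x\|_\infty$. Hence
\[f(z)\geq\varrho(x,x')^4/4\geq\lambda^4/(4\tau^2).\]

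In both cases $f(z)>169\lambda^4$, so $z\notin\Omega_0$. This proves condition $(1)$ of Lemma~\ref{lem: recursion}. For $z\in\Omega_1$ the same estimates give
\[F(z)\leq\frac{f(z)}{4}+676f(z)\sum_{x\neq x'}\frac{\lambda^4}{\varrho(x,x')^4}\leq\frac{f(z)}{2},\]
which is condition $(2)$ with $c=\lambda^4/2$. The Lemma, with $\omega=\lambda^4$ and $G\leq\lambda^{-e-\eta}$, proves the claim.

Now let $g$ range over any bounded family, and let $B\geq1$ bound the gradients on a neighborhood of the relevant region. Cover that region by cubes $x_0+[0,\rho)^e$. For each cube and each $g$ choose $y_0\in B\rho\ZZ$ nearest to $g(x_0)$. If $\rho$ is a small enough constant then $(g(x_0+\rho\xi)-y_0)/(B\rho)$ is flat. Over this cube the claim applies where $|y-y_0|\leq7B\rho$. Elsewhere the square is at least $(B\rho)^2$ and Lemma~\ref{lem: positive} applies. Only finitely many pairs $(x_0,y_0)$ occur and $\eta$ is arbitrary, so the exponent is at most $e/4$.

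{\it The case $e>4$.} Let $\delta:=\sqrt\eps$ and write $x=(x',x'')$ with $x'\in\RR^4$. Cover the range of $x''$ by $O(\delta^{4-e})$ cubes, so small that over the cube with center $x_0''$ we have $g(x)=g(x',x_0'')+\delta Y(x)$ with $|Y|\leq1/2$. Setting $v:=y-g(x',x_0'')$ we get
\[(y-g(x))^2+3\eps=\frac{1+Y}{2}\bigl((v-\delta)^2+\eps\bigr)+\frac{1-Y}{2}\bigl((v+\delta)^2+\eps\bigr)+\eps(1+Y^2).\]
The polynomials $1\pm Y$ and $1+Y^2$ have bounded rank by Lemma~\ref{lem: positive}, and the squares $(v\pm\delta)^2$ have exponent at most $1$ by the case $e=4$. The total exponent is at most $1+(e-4)/2=\theta_d$.
\end{proof}

\section{Polyhedral hierarchies}\label{Sec: hierarchies}

In this section we prove Theorem~\ref{Thm: main}(1) and Theorem~\ref{Thm: hierarchy}. The zero set of a nonnegative polynomial may have many sheets, which cross and degenerate as the polynomial varies, so that a cell far from one sheet may lie on another. We avoid this difficulty by treating one order of vanishing at a time. Near a zero of order $m$ the points where the polynomial almost vanishes to order $m$ behave like a single sheet, and all other points are handled by induction.

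\begin{theorem}\label{Thm: cube} Every bounded family of polynomials which are nonnegative on $[-1,1]^d$ has exponent at most $\theta_d$ on $[-1,1]^d$.
\end{theorem}

\begin{proof} We argue by induction on $d$. In dimension zero the functions are constants and have rank at most one. For fixed $d\geq1$ we prove the following statement by induction on $m$.

\smallskip
$(*)_m$ {\it Let $\calF$ be a compact family of polynomials of bounded degree which are nonnegative on an open set $O\subseteq\RR^d$, and let $K\subseteq O$ be compact. If no member of $\calF$ has a zero of order greater than $m$ in $K$, then $\calF$ has exponent at most $\theta_d$ on $K$.}
\smallskip

This implies the Theorem. Indeed, the map $t\mapsto(3t-t^3)/2$ is a bijection of $[-1,1]$ and sends $[-2,2]$ into $[-1,1]$. Substituting it in each coordinate, we may assume nonnegativity on $(-2,2)^d$. The polynomials of degree at most $k$ and norm one with this property form a compact family, to which $(*)_k$ applies.

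The statement $(*)_0$ is Lemma~\ref{lem: positive}, so let $m\geq1$ and let $k$ bound the degrees in $\calF$. By compactness it suffices to treat, for each $f_0\in\calF$ and $z_0\in K$, the members of $\calF$ near $f_0$ on a neighborhood of $z_0$. If the order of $f_0$ at $z_0$ is less than $m$ then the same holds nearby and $(*)_{m-1}$ applies. Otherwise $m$ is even, and after a linear change of coordinates $z=(x,y)$ we have $\partial_y^mf_0(z_0)>0$.

\smallskip
{\it The case $m=2$.} By the implicit function theorem there is a box in $O$ around $z_0$ with the following property. For $f$ near $f_0$ the derivative $\partial_y^2f$ is bounded below on the box by a positive constant, and $\partial_yf$ vanishes along a graph $y=g(x)$ contained in the box. Taylor's formula gives
\[f(x,y)=E(x,y)\,(y-g(x))^2+R(x),\qquad R(x):=f(x,g(x))\geq0.\]
Here $E$ is bounded below by a positive constant, and the derivatives of each order of $E$, $g$ and $R$ are bounded uniformly in $f$.

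Fix a large integer $M$ and cut the box into $O(\eps^{-d/M})$ boxes of diameter at most $\eps^{1/M}$. On each of them replace $E$, $g$ and $R$ by their Taylor polynomials $\tilde E$, $\tilde g$ and $\tilde R$ of degree less than $M$, with errors $O(\eps)$. For suitable constants $C_1,C_2,C_3$ we then have $\tilde R+C_1\eps\geq0$ on the small box and
\[f+C_2\eps=\tilde E\,\bigl((y-\tilde g)^2+\eps\bigr)+\bigl((\tilde R+C_1\eps)+\eps\bigr)+W,\]
where $W$ is a polynomial of bounded degree with values in $[\eps,C_3\eps]$ there. For small $\eps$ the functions $\tilde E$ and $W$ have bounded rank by Lemma~\ref{lem: positive}. The polynomials $\tilde g$ lie in one bounded family, independent of $\eps$ and of the small box, so Theorem~\ref{Thm: squares} applies to them. After rescaling the small box, the polynomials $\tilde R+C_1\eps$ lie in one bounded family nonnegative on $[-1,1]^{d-1}$, to which the induction on $d$ applies. So the exponent is at most $\theta_d+d/M$, and $M$ is arbitrary.

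\smallskip
{\it The case $m\geq4$.} Let $\Omega:=[-1,1]^d$. For a constant $B$ let $\calG$ be the set of polynomials $f$ of degree at most $k$ such that:
\begin{enumerate}[label=(\alph*)]
\item on $[-2,2]^d$ we have $f\geq0$, $\partial_y^mf\geq1$ and $|\partial^\beta f|\leq B$ for $|\beta|\geq m$;
\item at some point of $\Omega$ we have $|\partial^\beta f|\leq1$ for all $|\beta|<m$.
\end{enumerate}
The family $\calG$ is compact. After multiplying $\calF$ by a constant we may assume $\partial_y^mf_0(z_0)=2$. Then for suitable $B$ and small fixed $\rho$, the polynomial $\rho^{-m}f(z_0+\rho z)$ lies in $\calG$ for all $f\in\calF$ near $f_0$. So it suffices to bound the exponent of $\calG$ on $\Omega$. In what follows the constants $C,C_0,C_1$ do not depend on the small parameter $\lambda$, whose reciprocal is an integer.

Partition $\Omega$ into $\lambda^{1-d}$ columns $X\times[-1,1]$, where $X$ is a cube of side $2\lambda$. Call a column {\it degenerate} for $f\in\calG$ if its closure contains a point $z_*=(x_*,y_*)$ with $|\partial^\beta f(z_*)|\leq\lambda^m$ for all $|\beta|<m$. The polynomials for which a given column is not degenerate have a compact closure, whose members have no zero of order $m$ or more in the closed column. By $(*)_{m-1}$ they have exponent at most $\theta_d$ on that column.

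On a degenerate column, Taylor's formula at $z_*$ gives
\[f(x,y)\geq\frac{|y-y_*|^m}{m!}-C\sum_{j=1}^m\lambda^j|y-y_*|^{m-j}.\]
So for some $C_0\geq2$ and $\Lambda:=C_0\lambda$ we have, on that column,
\begin{equation}\label{eq: growth}
f(x,y)\geq\frac{|y-y_*|^m}{2\,m!}\qquad\text{whenever }|y-y_*|\geq\Lambda/2.
\end{equation}

For a cube $X$ with center $x_X$ and for $y_1\in\Lambda\ZZ$ consider the cell
\[\Pi:=\Omega\cap\bigl(X\times[y_1-\Lambda,y_1+\Lambda]\bigr),\qquad T(z):=\bigl(z-(x_X,y_1)\bigr)/\Lambda.\]
Choose an integer $C_1\geq3$ such that every member of $\calG$ is at most $(C_1-2)^m/(4\,m!)$ on $\Omega$. For each $X$ and each residue of $y_1/\Lambda$ modulo $C_1$, form the replication operator of the corresponding nonempty cells, which are disjoint. This gives $G=C_1\lambda^{1-d}$ operators.

For each degenerate column of $f$ select the cell with $y_1$ nearest to $y_*$, and put $h:=\Lambda^{-m}f\circ T^{-1}$. If $\lambda$ is small then $h\in\calG$, because (a) is inherited from $f$ and (b) holds at $T(z_*)$. If $\Gamma$ is the operator containing the selected cell then $\Lambda^m\Gamma h=f$ on that cell. On the other cells of $\Gamma$ we have $|y-y_*|\geq(C_1-2)\Lambda$, so $\Lambda^m\Gamma h\leq f/2$ by~\eqref{eq: growth}.

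Let $\Omega_0$ be the union of the selected cells, $\Omega_1$ the rest of the degenerate columns and $\Omega_2$ the union of the other columns. By~\eqref{eq: growth}, $f\geq(\Lambda/2)^m/(2\,m!)$ on $\Omega_1$. Hence Lemma~\ref{lem: recursion} applies with $\omega=\Lambda^m$ and $\theta=\theta_d$. Finally
\[\lim_{\lambda\to0}\frac{\log G}{\log(1/\omega)}=\frac{d-1}{m}\leq\frac{d-1}{4}\leq\theta_d,\]
so $\calG$ has exponent at most $\theta_d$.
\end{proof}

To pass to semialgebraic sets we use the following parametrization theorem.

\begin{theorem}[Yomdin--Gromov, see~\cite{Gromov,Burguet}]\label{Thm: YG} For every positive integer $M$, a compact semialgebraic set $S$ of dimension $d$ is the union of the images of finitely many $C^M$ maps $\phi:(0,1)^d\to S$ whose partial derivatives of order at most $M$ are bounded.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Thm: main}(1)] By~\eqref{eq: cone} it suffices to show that $\{f\in P:\|f\|\leq1\}$ has exponent at most $\theta_d$ on $S$. Fix $M$ and a map $\phi$ from Theorem~\ref{Thm: YG}, and cut $(0,1)^d$ into $O(\eps^{-d/M})$ cubes of side at most $\eps^{1/M}$. On each cube $f\circ\phi$ differs by at most $C\eps$ from its Taylor polynomial $p_f$ of degree less than $M$. Write
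\[f\circ\phi+(2C+2)\eps=\bigl((p_f+C\eps)+\eps\bigr)+\bigl(f\circ\phi-p_f+(C+1)\eps\bigr).\]
The last terms have values in $[\eps,(2C+1)\eps]$ and span a space of dimension at most $\dim V+1$, so they have bounded rank. After rescaling the cube, the polynomials $p_f+C\eps$ lie in one bounded family nonnegative on $[-1,1]^d$. By Theorem~\ref{Thm: cube} the exponent is at most $\theta_d+d/M$, and $M$ is arbitrary.
\end{proof}

\subsection{Exponential convergence for generic polynomials.}

\begin{theorem}\label{Thm: generic} There is a dense open semialgebraic set $U\subseteq V$ such that every $f_0\in U$ has a neighborhood $U_0$ with
\[\rk\{f-\alpha^*(f)+\eps: f\in U_0\}=O(\log(2/\eps))\qquad(0<\eps\leq1).\]
\end{theorem}

\begin{proof} A basis of $V$ identifies $V$ with $\RR^D$ and maps $S$ onto a compact semialgebraic set $K\subseteq\RR^D$, on which $f$ becomes the linear function $\langle f,x\rangle$. The function $\alpha^*$ is concave and semialgebraic. Wherever it is differentiable, $f$ has the unique minimizer $x_f=\nabla\alpha^*(f)$ on $K$.

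We use standard facts about semialgebraic sets~\cite[Chapters 2, 3 and 9]{BCR}. On a dense open semialgebraic set $\alpha^*$ is analytic and its Hessian has locally constant rank. On each of the finitely many components of this set the rank is some $\rho$, and the image of $f\mapsto x_f$ has a Zariski closure of dimension $\rho$. The singular locus of this closure has smaller dimension, so its preimage is nowhere dense. Removing these preimages we obtain $U$. Near $f_0\in U$ the map $f\mapsto x_f$ is then a submersion onto a neighborhood $Z\subseteq K$ of $x_0:=x_{f_0}$ in a set $\{g_1=\dots=g_{D-\rho}=0\}$, where the $g_i$ are polynomials with independent gradients at $x_0$.

Outside any fixed neighborhood of $x_0$, the functions $f-\alpha^*(f)$ with $f$ close enough to $f_0$ are uniformly positive on $K$, and Lemma~\ref{lem: positive} applies. So we may work near $x_0$. Let $E$ be the normal space of $Z$ at $x_0$. Every $x$ near $x_0$ can be written as $x=p(x)+w(x)$ with $p(x)\in Z$ near $x_0$ and $w(x)\in E$, and
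\begin{equation}\label{eq: split}
\langle f,x\rangle-\alpha^*(f)=\langle f,w(x)\rangle+\langle f,p(x)-x_f\rangle.
\end{equation}

{\it The first term has bounded rank.} The Hessian of $\alpha^*$ at $f_0$ is symmetric and its image is the tangent space of $Z$, so its kernel is $E$. Hence $f\mapsto(x_f,f|_E)\in Z\times E^*$ is a local diffeomorphism at $f_0$. Choose a small simplex in $E^*$ with $f_0|_E$ in its interior. For each vertex $L$ and each $x\in K$ near $x_0$ there is $f'$ with $x_{f'}=p(x)$ and $f'|_E=L$, and therefore $L(w(x))=\langle f',x-x_{f'}\rangle\geq0$. For $f$ near $f_0$ the function $\langle f,w(x)\rangle$ is a convex combination of these finitely many nonnegative functions.

{\it The second term is a combination of squares.} Let $\psi$ parametrize $Z$ and write $x_f=\psi(q(f))$. Since $x_f$ minimizes $f$ on $Z$ we have $D\psi(q(f))^tf=0$. Differentiating in $f$ shows that the Hessian of $\langle f_0,\psi\rangle$ at $q(f_0)$, multiplied by $Dq(f_0)$, equals $-D\psi(q(f_0))^t$, which has rank $\rho$. So this Hessian is invertible, and it is positive definite because $x_0$ is a minimizer. Let $\mu_i(f)$ be the Lagrange multipliers at $x_f$ and put
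\[\mathcal{L}_f(p):=\langle f,p-x_f\rangle-\sum_i\mu_i(f)g_i(p)+\sigma\sum_ig_i(p)^2.\]
This polynomial equals $\langle f,p-x_f\rangle$ on $Z$, and it vanishes at $x_f$ together with its gradient. For a large constant $\sigma$ the Hessian of $\mathcal{L}_{f_0}$ at $x_0$ is positive definite. By Taylor's formula $\mathcal{L}_f(p)=(p-x_f)^tQ_f(p)(p-x_f)$, where $Q_f$ is a symmetric polynomial matrix of bounded degree, continuous in $f$, and $Q_{f_0}(x_0)$ is positive definite.

Choose vectors $v_j$ such that the matrices $v_jv_j^t$ form a basis of the symmetric matrices with sum $Q_{f_0}(x_0)$. Any basis of this form has a positive definite sum, so this is possible by a linear change of coordinates. Expanding $Q_f(p)$ in this basis gives
\[\mathcal{L}_f(p)=\sum_jc_{f,j}(p)\,\bigl(\langle v_j,p\rangle-\langle v_j,x_f\rangle\bigr)^2,\]
where the $c_{f,j}$ are polynomials of bounded degree with values in $[1/2,2]$ for $(f,p)$ near $(f_0,x_0)$. By Lemmas~\ref{lem: positive} and~\ref{lem: fold} the functions $\mathcal{L}_f+\eps\sum_jc_{f,j}$ have rank $O(\log(2/\eps))$, and the functions $\eps\sum_j(3-c_{f,j})$ have bounded rank. Adding them, rescaling $\eps$ by a constant and using~\eqref{eq: split} proves the Theorem.
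\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm: hierarchy}] Cover $U$ by countably many neighborhoods $U_1,U_2,\dots$ from Theorem~\ref{Thm: generic}, with rank bounds $C_i\log(2/\eps)$ and $C_i\geq1$. For each $i$ with $N\geq2^{i+1}C_i$, formula~\eqref{eq: cone} gives a cone $B_{i,N}\subseteq P$ of size at most $N/2^{i+1}$ which contains
\[f-\alpha^*(f)+2\exp\bigl(-N/(2^{i+1}C_i)\bigr)\qquad\text{for all }f\in U_i.\]
Let $B_{0,N}\subseteq P$ be a cone of size at most $N/2$ whose accuracy is within $2^{-N}$ of the infimum for such cones, or $\{0\}$ if $N$ is too small for any finite accuracy. The sum $A_N$ of these finitely many cones has size at most $N$. Property $(1)$ follows from Theorem~\ref{Thm: main}(1), and property $(2)$ holds by construction.
\end{proof}

\subsection{Polyhedral hierarchies for moments.}

\begin{proof}[Proof of Corollary~\ref{cor: moments}] By Farkas' lemma a polyhedral cone and its dual have the same size. Let $A\subseteq P$ have accuracy $\eps$ and put $Q:=\{L\in A^*:L(1)=1\}\supseteq\mathcal{M}$. If $L\in Q$ and $\|f\|\leq1$ then $L(f)\geq\alpha^*(f)-2\eps$. By separation $L$ is within distance $2\eps$ of $\mathcal{M}$. Conversely, if a polytope $Q\supseteq\mathcal{M}$ in $\{L(1)=1\}$ is within distance $\eps$ of $\mathcal{M}$, then the dual of the cone over $Q$ lies in $P$ and has accuracy $\eps$. Hence $N^*_V(2\eps)\leq N_V(\eps)\leq N_V^*(\eps)+1$, and the Corollary follows from Theorem~\ref{Thm: main}.
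\end{proof}

\section{Optimality}\label{Sec: optimality}

In this section we prove Theorem~\ref{Thm: main}(2). There is nothing to prove for $d=1$, so let $e=d-1\geq1$. For a hyperplane $p=(a,b)$ and a point $z=(x,y)$, both in $[0,1)^e\times\RR$, put
\[u(p,z):=y-\langle a,x\rangle-b.\]
Given Borel sets $\calA$ of hyperplanes and $\calB$ of points, of finite Lebesgue measures $|\calA|$ and $|\calB|$, let $I_t(\calA,\calB)$ be the measure of $\{(p,z)\in\calA\times\calB:|u(p,z)|\leq t\}$. We will show that if many pairs are at distance $t$ then many pairs are much closer. The function $u^2+\eps$ does not behave in this way, and therefore it is not a short sum of nonnegative products.

\subsection{An incidence inequality}

Fix $t>0$. A {\it window} is an interval $W=[it,(i+3)t]$ with $i\in\ZZ$. Given $\gamma>0$, a nonnegative $g\in L^2(\RR)$ is {\it spread} on $W$ if
\[g\geq\gamma|W|^{-1/2}\|g\|_{L^2(W)}\]
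on $W$ outside a set of measure at most $|W|/4$. Let $R(g)$ be the union of the windows on which $g$ is not spread.

\begin{lemma}\label{lem: spread} There are $\gamma,C>0$ depending only on $e$ such that
\[\int_{R(g)}g^2\leq C\int_\RR\min\{1,t|\omega|\}^e\,|\hat g(\omega)|^2\,d\omega.\]
\end{lemma}
\begin{proof} By compactness there is $\gamma>0$ such that every polynomial $q$ of degree less than $e$ with $\|q\|_{L^2[0,1]}\geq1/2$ satisfies $|q|\geq2\gamma$ on $[0,1]$ outside a set of measure at most $1/8$. If $\|g\|_{L^2[0,1]}=1$ and $g$ is within distance $\min\{1/2,\gamma/3\}$ of a polynomial of degree less than $e$, Chebyshev's inequality then gives $g\geq\gamma$ outside a set of measure at most $1/4$. By scaling, if $g$ is not spread on $W$ then $\|g\|_{L^2(W)}$ is at most a constant times the distance in $L^2(W)$ from $g$ to these polynomials.

Write $g=g_0+g_1$, where $g_0$ carries the frequencies $|\omega|\leq1/t$. By Taylor's formula that distance is at most $Ct^e\|g_0^{(e)}\|_{L^2(W)}+\|g_1\|_{L^2(W)}$. Now square, sum over the windows and apply Plancherel's theorem.
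\end{proof}

\begin{lemma}\label{lem: incidence} Let $\delta=2^{-J}$ with $J\geq1$ an integer and let $t\geq2e\delta$. With $C$ depending only on $e$,
\[I_t(\calA,\calB)\leq CJ\left(\frac t\delta\,I_{(e+1)\delta}(\calA,\calB)+t\left(\frac{t^2}{\delta}\right)^{e/2}\sqrt{|\calA||\calB|}\right).\]
\end{lemma}

\begin{proof} At {\it stage} $j\in\{0,\dots,J\}$ partition the range of $x$ into dyadic cubes $X$ of side $\rho_j:=2^{-j}$ and the range of $a$ into dyadic cubes $Y$ of side $\sigma_j:=\delta/\rho_j$. Let $x_X$ and $a_Y$ be their lower corners. For $a\in Y$ and $x\in X$ define the {\it offsets}
\[c_j':=b+\langle a,x_X\rangle,\qquad c_j:=y-\langle a_Y,x-x_X\rangle.\]
Then $u=c_j-c_j'-\langle a-a_Y,x-x_X\rangle$, and the last term is at most $e\delta$ in absolute value. The offsets of the hyperplanes of $\calA$ over $Y$ and of the points of $\calB$ over $X$ have densities
\begin{align*}
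\varphi_{X,Y}(c)&:=\int_Y\mathbf{1}_{\calA}\bigl(a,c-\langle a,x_X\rangle\bigr)\,da,\\
\psi_{X,Y}(c)&:=\int_X\mathbf{1}_{\calB}\bigl(x,c+\langle a_Y,x-x_X\rangle\bigr)\,dx.
\end{align*}
Call $c_j'$ {\it rough} if $c_j'\in R(\varphi_{X,Y})$ or $j=0$, and call $c_j$ {\it rough} if $c_j\in R(\psi_{X,Y})$ or $j=J$. Let $\varphi^r_{X,Y}$ and $\psi^r_{X,Y}$ be the restrictions of the densities to rough offsets. We claim that at every stage
\begin{equation}\label{eq: rough}
\sum_{X,Y}\|\varphi^r_{X,Y}\|_2^2\leq C(t/\rho_j)^e|\calA|,\qquad\sum_{X,Y}\|\psi^r_{X,Y}\|_2^2\leq C(t/\sigma_j)^e|\calB|.
\end{equation}

We prove the second inequality, the first being symmetric. For $j=J$ there is a single $Y$, and the Cauchy--Schwarz inequality bounds the sum by $\delta^e|\calB|$. For $j<J$ let $\Phi(x,\omega)$ be the Fourier transform of $\mathbf{1}_{\calB}$ in the last variable, so that
\[|\hat\psi_{X,Y}(\omega)|=\left|\int_X\Phi(x,\omega)\exp\bigl(i\omega\langle a_Y,x\rangle\bigr)\,dx\right|.\]
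These exponentials are distinct characters of the torus of side $h:=2\pi/(|\omega|\sigma_j)$, and $X$ is covered by $\lceil\rho_j/h\rceil^e$ fundamental domains. Periodizing and using Parseval's identity,
\[\sum_Y|\hat\psi_{X,Y}(\omega)|^2\leq(\rho_j+h)^e\int_X|\Phi(x,\omega)|^2\,dx.\]
Since $\min\{1,t|\omega|\}(\rho_j+h)\leq(1+2\pi)t/\sigma_j$, the claim follows from Lemma~\ref{lem: spread} and Plancherel's theorem.

Consider a pair in $\calA\times\calB$ with $|u|\leq t$. At every stage $|c_j-c_j'|\leq2t$, so the two offsets lie in a common window. Call the pair {\it good} if at some stage both densities are spread on such a window.

Suppose that $\varphi=\varphi_{X,Y}$ and $\psi=\psi_{X,Y}$ are spread on $W$, and let $\Theta:=\|\varphi\|_{L^2(W)}\|\psi\|_{L^2(W)}$. The pairs over $Y\times X$ with both offsets in $W$ have measure at most $3t\Theta$. For each $v\in[0,\delta]$ we have $\varphi(c)\psi(c+v)\geq\gamma^2\Theta/(3t)$ on a subset of $W\cap(W-v)$ of measure at least $t$. So among those pairs, the ones with $|u|\leq(e+1)\delta$ have measure at least $\gamma^2\delta\Theta/3$. The windows have bounded overlap and there are $J+1$ stages. Hence the good pairs have measure at most $CJ(t/\delta)I_{(e+1)\delta}(\calA,\calB)$.

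If the pair is not good then at every stage one of its offsets is rough. Let $j\leq J-1$ be the largest index for which $c'_j$ is rough, which exists because $c_0'$ is rough. Then $c_{j+1}$ is rough, either by maximality or because $j+1=J$. Let $(X,Y)$ and $(X',Y')$ be the cubes of the pair at stages $j$ and $j+1$, so that $X'\subseteq X$ and $Y\subseteq Y'$. We have
\[u=c_{j+1}-c_j'+\langle a_{Y'},x_X-x_{X'}\rangle-\langle a-a_{Y'},x-x_X\rangle,\]
and the last term is at most $2e\delta\leq t$ in absolute value. So $c_{j+1}-c'_j$ lies in an interval of length $4t$ determined by $(X',Y)$. By Young's inequality, the Cauchy--Schwarz inequality and~\eqref{eq: rough}, the pairs with this value of $j$ have measure at most
\[4t\sum_{X',Y}\|\varphi^r_{X,Y}\|_2\,\|\psi^r_{X',Y'}\|_2\leq Ct\left(\frac{t^2}{\rho_j\sigma_{j+1}}\right)^{e/2}\sqrt{|\calA||\calB|}.\]
Here each $(X,Y)$ and each $(X',Y')$ occurs $2^e$ times. Since $\rho_j\sigma_{j+1}=2\delta$, summing over $j$ finishes the proof.
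\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{Thm: main}(2)] Let $p=(a,b)$ range over $[0,1)^e\times[0,1]$ and $z=(x,y)$ over $[0,1)^e\times[-1,e+2]$. We first find uniformly bounded functions $f_p\in P$ and points $s(z)\in S$, both semialgebraic in their parameters, such that $f_p(s(z))$ lies between two positive constant multiples of $u(p,z)^2$.

Suppose that $V$ contains all quadratics. Some coordinate projection of $S$ to $\RR^d$ has nonempty interior, so there is an affine map $\pi:\RR^n\to\RR^d$ such that $\pi(S)$ contains the range of $z$. Take $f_p:=u(p,\pi(\cdot))^2$ and let $s$ be a semialgebraic section of $\pi$. For forms on the sphere, with coordinates $(w',w_{e+1},w_{e+2})$, take
\[f_p(w):=\bigl(w_{e+1}-\langle a,w'\rangle-bw_{e+2}\bigr)^2\|w\|_2^{2k-2},\qquad s(z):=\frac{(z,1)}{\|(z,1)\|_2}.\]

Now let $A\subseteq P$ have accuracy $\eps$ and be the image of a cone defined by $N$ inequalities. Lift $f_p+\eps\|f_p\|$ to that cone and let $\alpha_i(p)\geq0$ be the slacks of the lift. By Farkas' lemma, evaluation at $s(z)$ is a combination of the $N$ inequalities with coefficients $\beta_i(z)\geq0$. These choices can be made semialgebraically, hence measurably. After scaling by a constant,
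\begin{equation}\label{eq: factorization}
u^2\leq\sum_{i=1}^N\alpha_i(p)\beta_i(z)\leq C_0(u^2+\eps).
\end{equation}
Discard vanishing terms and normalize so that $\sup\alpha_i=1$. Then $\beta_i\leq C_1$.

Choose $\delta=2^{-J}$ with $\delta^2\leq\eps<4\delta^2$ and let $t:=J\delta$. For small $\eps$ we have $2e\delta\leq t\leq1$ and $\eps\leq t^2$. Let $\nu$ be the product of counting measure and Lebesgue measure on the set of triples $(i,v,w)$ with $0<v<1$, $0<w<C_1$ and $vw\leq2C_0t^2$. Its total mass is $\|\nu\|\leq CNJt^2$. To a triple attach the sets $\calA:=\{\alpha_i>v\}$ and $\calB:=\{\beta_i>w\}$. Then
\[\int\mathbf{1}_{\calA}(p)\mathbf{1}_{\calB}(z)\,d\nu\leq\sum_i\alpha_i(p)\beta_i(z),\]
with equality when $|u|\leq t$. Integrating~\eqref{eq: factorization} therefore gives
\[\int I_t\,d\nu\geq\tfrac23t^3,\qquad\int I_{(e+1)\delta}\,d\nu\leq C\delta^3,\qquad\int|\calA||\calB|\,d\nu\leq C.\]

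Put $\Sigma:=\int\sqrt{|\calA||\calB|}\,d\nu$. Integrating Lemma~\ref{lem: incidence} against $\nu$ we find
\[\tfrac23t^3\leq CJt\delta^2+CJt\,(J^2\delta)^{e/2}\,\Sigma.\]
The first term on the right equals $Ct^3/J$ and can be absorbed when $\eps$ is small. Hence $\Sigma\geq cJ^{1-e}\delta^{2-e/2}$. On the other hand $\Sigma\leq C\|\nu\|$, and $\Sigma^2\leq C\|\nu\|$ by the Cauchy--Schwarz inequality. As $\|\nu\|\leq CNJ^3\delta^2$ we conclude that
\[N\geq c\max\left\{\delta^{-e/2}J^{-e-2},\ \delta^{2-e}J^{-2e-1}\right\}.\]
Since $\delta$ is comparable to $\sqrt\eps$ and $e=d-1$, this implies the claimed bound.
\end{proof}

\begin{remark}\label{Rem: SOS} We justify the comparison with sums of squares made in the introduction. It needs only a simple lower bound on degrees, a subject treated fully in~\cite{TB}, and we include the argument for completeness. Let $F$ be a nonnegative quartic form in $x_1,\dots,x_4$ which is not a sum of squares. On the sphere of $\RR^n$ with $n\geq5$ its minimum is zero. Suppose that $F+\eps_s=\|q_s\|_2^2$ on the sphere, where $q_s$ is a vector of polynomials of degree at most $s$, and that $s^4\eps_s\to0$ along a sequence $s\to\infty$.

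Let $x(t)$, $t\in\RR^4$, be spherical coordinates on the unit sphere of $\RR^5\subseteq\RR^n$, with $x_i=\sin t_i\prod_{j<i}\cos t_j$ for $i\leq4$ and $x_5=\prod_j\cos t_j$. The functions $Q_s(t):=s^2q_s(x(t/s))$ have exponential type at most one in each variable and satisfy $\|Q_s(t)\|_2\leq C(1+\|t\|_2^2)$ and $\|Q_s(t)\|_2^2\to F(t)$. Bernstein's inequality, applied to the uniformly bounded functions $Q_s\prod_i(\sin t_i/t_i)^2$, bounds the derivatives of $Q_s$ of order at most three near the origin, uniformly in $s$. So the squared norms of the quadratic Taylor polynomials of the $Q_s$ have a subsequential limit. This limit is a sum of squares of degree at most four and equals $F+O(\|t\|_2^5)$. Hence it equals $F$, a contradiction.

Thus accuracy $\eps$ requires degree $s\geq c\eps^{-1/4}$, and the Gram matrices of that level have order at least $c\eps^{-(n-1)/4}$. For $n=5$ and $n=6$, Theorem~\ref{Thm: main} gives linear programs of the same accuracy with only $\eps^{-(n-2)/4-o(1)}$ inequalities.
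\end{remark}

\end{document}
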